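\documentclass{article}
\usepackage{amssymb,amsfonts,amsthm,amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}

\def\tp{^{\top}}
\def\gv{\,|\,}
\def\mean{\mathsf{E}}
\def\var{\mathsf{Var}}
\def\prob{\mathsf{Pr}}
\def\Reals{\mathbb{R}}
\def\dd{\mathrm{d}}
\def\dev#1{[\![#1]\!]}
\def\ip#1{\langle #1\rangle}
\def\est{\widehat\theta}
\def\rx{\varepsilon}
\def\cD{\mathcal{D}}
\def\cY{\mathcal{Y}}
\def\Call{C_{\rm all}}
\def\Cpoly{C_{\rm poly}}

\begin{document}

\begin{center}
  {\Large\bf An information bound for polynomial time estimation with
  application to Lasso for high dimensional generalized linear models}
  \\[1em]
  Short title: Polynomial time efficiency and Lasso \\[1em]
  Claude. Autonomous unpublished manuscript
\end{center}

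\begin{abstract}
  In sparse generalized linear models with nonconvex likelihood, the
  global minimizer of the Lasso functional attains the usual error
  rate on well conditioned designs.  We determine how much of this
  accuracy is available in polynomial time.  Suppose there are $s$
  nonzero coefficients, the sample size is $N=s^\alpha$ with
  $1<\alpha<2$, and the dimension $p$ is a large power of $s$.  Over
  designs with stable restricted eigenvalues near 1, the minimax
  squared error is asymptotically $2s\ln p/(NI_*)$, where $I_*$ is the
  least Fisher information.  Under a bipartite planted clique
  conjecture, its counterpart for polynomial time estimators is
  $2s\ln p/(NJ_*)$, where $J_*>0$ is the information that can be
  extracted by a loss with unimodal expectation.  Stationary points of
  Lasso attain this bound.  The ratio $I_*/J_*$ can be arbitrarily
  large even for linear regression with a known smooth error density.
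  If no such loss exists, then no polynomial time estimator attains
  the prediction rate of Lasso.
\end{abstract}

\section{Introduction} \label{sec:intro}
Let $\{f(y\gv t): t\in T\}$ be a known family of densities on a
measurable space $\cY$, indexed by a compact interval $T=[a,b]$.  Let
$Y_1,\ldots,Y_N$ be independent, with
\begin{align} \label{eq:model}
  Y_i\sim f(y\gv t_i), \qquad t_i=o_i+X_i\tp\theta\in T.
\end{align}
The covariates $X_i\in\Reals^p$ and the offsets $o_i\in\Reals$ are
fixed and known, and $\theta$ has at most $s$ nonzero coordinates.  A
loss $\gamma(t,y)$ gives the Lasso functional
\begin{align} \label{eq:lasso}
  \sum_{i\le N}\gamma(o_i+X_i\tp v,Y_i)+\lambda\|v\|_1,
  \qquad v\in D_0=\{v: o_i+X_i\tp v\in T,\ i\le N\}.
\end{align}

Chi \cite{chi} used a local stochastic Lipschitz (LSL) condition to
remove the convexity assumption from the theory of
\eqref{eq:lasso} in \cite{vdg}; see also \cite{stadler}.  One
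consequence is an error bound for the likelihood loss $\gamma=-\ln f$
which covers every sufficiently regular identifiable family and every
design satisfying a restricted eigenvalue condition.  The bound
concerns the global minimizer of a possibly nonconvex function.  It
therefore leaves open for which families such accuracy can be
computed, and whether the likelihood is still the right loss once the
estimator has to be computable.

We answer both questions in terms of one number.  Call a loss
unimodal if its expectation decreases up to the true value of $t$ and
increases afterwards.  Let $J(t)$ be the best inverse asymptotic
variance that such a loss can give in the one-dimensional problem of
estimating $t$; a precise definition is in Section \ref{sec:lsl}.
Let $J_*$ and $I_*$ be the minima over $T$ of $J(t)$ and of the Fisher
information.  Take $N=s^\alpha$ and $p=s^\beta$, and consider all
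designs with normalized columns and stable restricted eigenvalues
near 1.  If $J_*>0$, we prove that the minimax value of
$N\|\est-\theta\|_2^2/(s\ln p)$ has the following limits as
$s\to\infty$ and then $\beta\to\infty$.
\begin{center}
  \begin{tabular}{l|cc}
    & $1<\alpha<2$ & $\alpha>2$ \\ \hline
    all estimators & $2/I_*$ & $2/I_*$ \\
    polynomial time estimators & $2/J_*$ & $2/I_*$
  \end{tabular}
\end{center}
If $J_*=0$, polynomial time estimators cannot attain the prediction
rate of Lasso with any constant.  This statement and the lower bound
$2/J_*$ assume the $k$-part bipartite planted clique conjecture of
\cite{bb}.  Everything else is unconditional.

The reason for the gap is as follows.  A preliminary estimate may fit
almost all the $t_i$ accurately and still miss a vanishing fraction of
them by a constant.  If the expected likelihood has several modes, the
scores of these few observations can cancel most of the signal in all
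the others.  A unimodal loss is immune to such cancellation, at a cost
in variance.  We show that avoiding this cost, by any method, is as
hard as detecting a planted clique.

Previous results on stationary points of nonconvex regularized
losses, such as \cite{lw, mbm, evdg}, give sufficient conditions for
the rate $s\ln p/N$.  The sharp constant for the Gaussian linear model
with Gaussian design is in \cite{su}.  For linear regression, Feng et
al.\ \cite{feng} found the best variance attainable by a \emph{convex}
loss.  Our $J$ is the analogue for unimodal losses, and it turns out to
bound all polynomial time methods.  Computational lower bounds are
known for ill conditioned sparse linear models \cite{zwj}, for
contaminated sparse regression and mixtures of sparse regressions
\cite{bb}, and, for restricted classes of algorithms, for Gaussian
single index models \cite{damian, chen} and regression with oblivious
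contamination \cite{dgklp}.  These results concern orders of
magnitude.  To our knowledge, neither the exact polynomial time
constant nor a necessary and sufficient condition for the Lasso rate
was known for the well specified model \eqref{eq:model}.

Section \ref{sec:lsl} introduces $J$ and gives the LSL bounds that we
need.  Section \ref{sec:app} contains the main result, Theorem
\ref{thm:main}, together with examples.  Section \ref{sec:proof}
contains the proofs.

\subsection{Notation}
The $N\times p$ matrix $X$ has rows $X_i\tp$ and columns $V_j$.  The
support of $\theta$ is $S$, and $v_E$ is the restriction of $v$ to a
set $E$ of coordinates.  Following \cite{chi}, write
$\dev{Z}=Z-\mean Z$.  Expectation and variance under $f(\cdot\gv t)$
are $\mean_t$ and $\var_t$.  Put $\ip{G,H}_t=\mean_t[GH]$ and
$\|H\|_t^2=\ip{H,H}_t$.  A dot means differentiation in $t$.  The
letters $c$ and $C$ denote positive constants that may change from
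line to line, and $\zeta$ denotes a standard normal variable
independent of the other variables at hand.  We put $\Lambda=\ln s$,
and ``w.h.p.''\ means with probability tending to 1 as $s\to\infty$.

\subsection{Notes}
A polynomial time estimator is a randomized, possibly nonuniform
algorithm whose running time is polynomial in $N$ and $p$.  It may
depend on the family and on $s$, and may evaluate fixed functions such
as $f$.  We ignore rounding (cf.\ \cite{mawu}), and we count the
minimization of a linear function plus an $\ell_1$ norm, under linear
and convex quadratic constraints, as a polynomial time operation.

Two steps of our reduction are borrowed.  The conversion of bits into
Gaussian variables comes from \cite{mawu, bb}, and the multiplication
of blocks by a matrix followed by whitening is the dense Bernoulli
rotation of \cite{bb}.  What we add is a way to make the output follow
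a prescribed family $f$, and a way to insert a first order signal just
below the level at which it becomes visible.  The latter is what gives
the exact constant.

\section{Unimodal losses and the local stochastic Lipschitz condition}
\label{sec:lsl}

\subsection{Information of unimodal losses}
The densities are taken with respect to a probability measure $\nu$,
for instance the law of $Y$ at $t=a$.  Let $\ell(t,y)=-\ln f(y\gv t)$.

\begin{assumption}[Regularity] \label{a:reg}
  For every integer $m\ge0$, the derivative
  $\partial^m\ell/\partial t^m$ exists and is bounded on $T\times\cY$.
\end{assumption}

\begin{assumption}[Identifiability] \label{a:id}
  Distinct values of $t$ give distinct laws, and
  $I(t)=\|\dot\ell(t,\cdot)\|_t^2>0$ for all $t\in T$.
\end{assumption}

These two assumptions are in force throughout.  Define the secant
scores
$$
g_{t,u}(y)=\frac{f(y\gv u)-f(y\gv t)}{(u-t)f(y\gv t)}\quad(u\ne t),
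\qquad g_{t,t}(y)=-\dot\ell(t,y).
$$
They are bounded and continuous in $(t,u)$, uniformly in $y$, and
$\mean_uH-\mean_tH=(u-t)\ip{H,g_{t,u}}_t$.  Say that a bounded
statistic $H$ is \emph{oriented at $t$} if $\ip{H,g_{t,u}}_t>0$ for all
$u\in T$.  The mean of such a statistic tells on which side of $t$ the
true value lies.  Define
\begin{align} \label{eq:J}
  J(t)=\sup\left\{\frac{\ip{H,g_{t,t}}_t^2}{\var_tH}:\
  H\text{ is oriented at }t\right\},
\end{align}
with $\sup\emptyset=0$, and put $J_*=\inf_TJ(t)$ and $I_*=\min_TI(t)$.
Without the requirement of orientation the supremum would be $I(t)$, so
$J(t)\le I(t)$.  For a finite nonnegative measure $\rho$ on $T$, write
$g_{t,\rho}=\int g_{t,u}\,\rho(\dd u)$.

\begin{theorem} \label{thm:J}
  The infimum defining $J_*$ is attained, and the following hold.
  \begin{itemize}
  \item[1)] $J(t)=0$ if and only if $g_{t,\rho}=0$ a.e.\ for some
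    probability measure $\rho$.  If $J(t)>0$, then
    \begin{align} \label{eq:dual}
      J(t)=\min_{\rho\ge0}\|g_{t,t}+g_{t,\rho}\|_t^2.
    \end{align}
  \item[2)] If $J_*>0$, then for every $\rx>0$ there is a bounded
    function $\psi(t,y)$, Lipschitz in $t$ uniformly in $y$, such that
    \begin{align} \label{eq:psi}
      \mean_u\psi(t,Y)=(t-u)m(t,u),\quad m(t,t)=1,\quad
      \mean_t\psi(t,Y)^2\le\frac{1+\rx}{J_*},
    \end{align}
    where $m$ is continuous and strictly positive on $T\times T$.
  \end{itemize}
\end{theorem}

We call $\gamma(t,y)=\int_a^t\psi(x,y)\,\dd x$ the
\emph{unimodal loss} associated with $\psi$.  In general neither
$\gamma$ nor its expectation is convex.  The constant $1/J_*$ in
\eqref{eq:psi} cannot be lowered, since positivity of $m$ makes
$-\psi(t,\cdot)$ oriented at $t$.  Mixtures of secant scores are
familiar from variance bounds for unbiased estimators \cite{kiefer}.
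Here $\rho$ will describe the errors at the badly fitted observations
in a least favorable design.

Let $D(u,t)=\mean_u[\ell(t,Y)-\ell(u,Y)]$ be the Kullback--Leibler
divergence.

\begin{cor} \label{cor:KL}
  Suppose $J_*>0$.  Then $J(t)=I(t)$ for all $t$ if and only if, for
  each $u$, $D(u,\cdot)$ is nonincreasing on $[a,u]$ and nondecreasing
  on $[u,b]$.
\end{cor}

\subsection{Bounds of first and second order}
Let $\varphi_1,\ldots,\varphi_N$ be independent random functions on
$\Reals$, each vanishing at 0 and Lipschitz with a nonrandom constant
$L$.  Put
$$
\Phi(v)=\sum_{i\le N}\dev{\varphi_i(X_i\tp v)}.
$$

\begin{theorem} \label{thm:lsl}
  Suppose $p\ge N\ge2$ and $\max_j\|V_j\|_2^2\le2N$.  The following
  hold with a universal constant $C$.
  \begin{itemize}
  \item[1)] If $|\varphi_i|\le L$, then with probability at least
    $1-1/p$,
    $$
    |\Phi(v)|\le CL\big(\sqrt{N\ln p}\,\|v\|_1+1\big)
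    \quad\text{for all } v\in\Reals^p.
    $$
  \item[2)] Suppose $|\varphi_i'(x)|\le L|x|$ for a.e.\ $x$, and
    $|X_{ij}|\le d$ with $d\ge1$.  For $R>0$ and $0<\delta\le1$, let
    $\mathcal B=\{v:\|v\|_1\le R,\ \|Xv\|_2^2\le N\delta^2\}$.  Then
    with probability at least $1-2/p$,
    $$
    \sup_{v\in\mathcal B}|\Phi(v)|\le
    CL\Big[\delta^{1/3}\big(dR\sqrt N\ln p+N\delta^2\big)
    +\delta\sqrt{N\ln p}\Big].
    $$
  \end{itemize}
\end{theorem}

Part 1) is a standard form of the LSL condition (cf.\
\cite{chi, stadler}) and suffices for rates.  Part 2) gains a power of
$\delta$ once the linear term has been removed, so that only the
linear term affects the constant.  It is in the spirit of the bounds
for smooth losses in \cite{sst}.

\section{An application to high dimensional Lasso} \label{sec:app}
We begin with rates.  Let $\Gamma(v)$ be the sum in \eqref{eq:lasso}.
A point $\est$ of a closed convex set $D'\subset D_0$ is called
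\emph{stationary on $D'$} if
\begin{align} \label{eq:stat}
  \nabla\Gamma(\est)\tp(\est-v)+\lambda(\|\est\|_1-\|v\|_1)\le1
  \quad\text{for all }v\in D'.
\end{align}
This includes all local minimizers.  We use the restricted eigenvalue
of \cite{brt},
$$
\kappa=\min\left\{\frac{\|Xv\|_2}{\sqrt N\|v_E\|_2}:\
|E|\le2s,\ v\ne0,\ \|v_{E^c}\|_1\le4\|v_E\|_1\right\}.
$$

\begin{theorem} \label{thm:rate}
  Suppose $p\ge N\ge2$, $\max_j\|V_j\|_2^2\le2N$ and $\kappa>0$.  Let
  $\est$ be either
  \begin{itemize}
  \item[1)] a global minimizer of \eqref{eq:lasso} with
    $\gamma=\ell$; or
  \item[2)] if $J_*>0$, any stationary point on $D_0$ for a unimodal
    loss.
  \end{itemize}
  There are $C'$ and $C$, depending only on the family and the loss,
  such that for $\lambda=C'\sqrt{N\ln p}$, with probability at least
  $1-1/p$, the error $\Delta=\est-\theta$ satisfies
  \begin{align} \label{eq:rate}
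    \|X\Delta\|_2^2\le\frac{Cs\ln p}{\kappa^2},\quad
    \|\Delta\|_1\le\frac{Cs}{\kappa^2}\sqrt{\frac{\ln p}{N}},\quad
    \|\Delta\|_2^2\le\frac{Cs\ln p}{N\kappa^4}.
  \end{align}
  A point as in 2) can be found in polynomial time.
\end{theorem}

To speak of constants, the design has to be normalized.  Fix
$\alpha>1$ and an integer $\beta>\max(\alpha,3)$, and let
$$
N=\lceil s^\alpha\rceil,\qquad p=s^\beta,\qquad s\to\infty.
$$
Let $\cD_s$ be the set of instances $(X,o,\theta)$ of
\eqref{eq:model} whose designs have the following two properties.
\begin{itemize}
\item[(D1)] $|X_{ij}|\le\Lambda$ and $\|V_j\|_2^2\le(1+1/\Lambda)N$
  for all $i$ and $j$.
\item[(D2)] If $G\subset\{1,\ldots,N\}$, $|G|\ge(1-\Lambda^{-3})N$ and
  $\|v\|_1\le\Lambda\sqrt s\,\|v\|_2$, then
  $$
  \sum_{i\in G}(X_i\tp v)^2\ge(1-1/\Lambda)N\|v\|_2^2.
  $$
\end{itemize}
Thus the restricted eigenvalue is close to 1, and stays so when a
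vanishing fraction of the rows is deleted.  In particular
$\kappa\ge1/2$ for large $s$.  Standard Gaussian matrices have both
properties w.h.p.

Let $\Call(\alpha,\beta)$ be the infimum of the numbers $C_0$ for which
some estimator satisfies
\begin{align} \label{eq:const}
  \inf_{\cD_s}\prob\big\{N\|\est-\theta\|_2^2\le C_0\,s\ln p\big\}\to1.
\end{align}
Define $\Cpoly(\alpha,\beta)$ in the same way, allowing only polynomial
time estimators.

The computational lower bounds use the following hypothesis.  Let $B$
be a matrix with $n$ columns and $rk$ rows, the rows being divided into
$r$ blocks of size $k$.  Under $H_0$ its entries are independent
uniform signs.  Under $H_1$, one row from each block and a set of $s$
columns are also chosen uniformly at random, and the $rs$ entries where
they meet are reset to $+1$.

\begin{assumption}[Planted Clique] \label{a:pc}
  If $r=o(k)$, $s=o(\sqrt n)$, and $n$ and $rk$ are each bounded by a
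  polynomial in the other, then no polynomial time test of $H_0$
  against $H_1$ has both error probabilities tending to 0.
\end{assumption}

This is the $k$-part bipartite planted clique conjecture of Brennan and
Bresler \cite[Conjecture 2.3]{bb}, stated for nonuniform algorithms.

\begin{theorem} \label{thm:main}
  Let $\alpha>1$.
  \begin{itemize}
  \item[1)] $\lim_{\beta\to\infty}\Call(\alpha,\beta)=2/I_*$.
  \item[2)] If $J_*>0$, then $\Cpoly(\alpha,\beta)\le2/J_*$ for every
    $\beta$.  If also $\alpha<2$ and Assumption \ref{a:pc} holds, then
    $$
    \lim_{\beta\to\infty}\Cpoly(\alpha,\beta)=2/J_*.
    $$
  \item[3)] If $J_*>0$ and $\alpha>2$, then
    $\lim_{\beta\to\infty}\Cpoly(\alpha,\beta)=2/I_*$.
  \end{itemize}
\end{theorem}

The estimator in 2) uses Lasso twice with a unimodal loss.  The first
run is that of Theorem \ref{thm:rate}.  The second takes any stationary
point on a neighborhood of the first estimate, with $\lambda$ slightly
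larger than $\sqrt{2N\ln p/J_*}$.  The lower bound is for the worst
design in $\cD_s$ and says nothing about designs with independent
Gaussian entries.  The hard designs are Gaussian matrices plus one
sparse factor.  Their offsets are all equal, which amounts to an
intercept of known value.

It remains to consider families that have no unimodal loss.

\begin{theorem} \label{thm:zero}
  Let $1<\alpha<2$ and suppose Assumption \ref{a:pc} holds.
  \begin{itemize}
  \item[1)] If $J_*=0$, then for every $C_0$ and all sufficiently
    large $\beta$, no polynomial time estimator satisfies
    $\|X(\est-\theta)\|_2^2\le C_0s\ln p$ w.h.p.\ uniformly over
    $\cD_s$.
  \item[2)] Suppose $\cY$ is finite and, for some $t$, the convex hulls
    of $\{f(\cdot\gv u):u<t\}$ and $\{f(\cdot\gv u):u>t\}$ have a
    common interior point in the simplex of densities.  Then there is
    $c>0$ such that, for all sufficiently large $\beta$, no polynomial
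    time estimator satisfies $\|X(\est-\theta)\|_2^2\le cN$ w.h.p.\
    uniformly over $\cD_s$.
  \end{itemize}
\end{theorem}

In case 2), therefore, polynomial time estimators cannot even be
consistent for the linear predictors, although the global minimizer of
the penalized likelihood satisfies \eqref{eq:rate}.  Theorems
\ref{thm:rate} and \ref{thm:zero} together give the following.

\begin{cor}
  Under Assumption \ref{a:pc}, $J_*>0$ is necessary and sufficient for
  the existence of a polynomial time estimator that satisfies
  \eqref{eq:rate}, with probability at least $1-1/p$, on all the
  designs in Theorem \ref{thm:rate}.
\end{cor}

\begin{example} \rm
  Consider linear regression, $f(y\gv t)\propto f_0(y-t)$, where all
  derivatives of $\ln f_0$ of positive order are bounded.  For small
  $\omega>0$, the function $u\mapsto\mean_u\sin(\omega Y)$ has a
  positive derivative on $T$.  Hence $J_*>0$.  Since $I(t)$ is
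  constant, Corollary \ref{cor:KL} shows that $J_*=I_*$ exactly when
  every $D(u,\cdot)$ is unimodal on $T$.

  For Cauchy errors, $D(u,t)=\ln(1+(t-u)^2/4)$.  So full efficiency is
  available in polynomial time.  By comparison, the best convex loss
  has classical efficiency about $0.88$ \cite{feng}.

  Now let $f_0(y)\propto(2+\cos\omega y)/(1+y^2)$ with $\omega$ large,
  and $T=[-1,1]$.  Then $I_*\ge c\,\omega^2$.  Put $u=3\pi/(2\omega)$
  and let $\rho$ have mass $3\pi/4$ at each of $\pm u$.  We have
  $$
  f_0(y)(g_{0,0}+g_{0,\rho})(y)
  =-f_0'(y)+\frac\omega2\,[f_0(y-u)-f_0(y+u)].
  $$
  Since $\cos\omega(y-u)-\cos\omega(y+u)=-2\sin\omega y$, the terms of
  order $\omega$ cancel, and the right side is at most $Cf_0(y)$ in
  absolute value.  By \eqref{eq:dual}, $J_*\le C^2$ for all large
  $\omega$.  For $1<\alpha<2$ and large $\beta$, the restriction to
  polynomial time thus multiplies the minimax squared error by at least
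  $c\,\omega^2$, under Assumption \ref{a:pc}.  \qed
\end{example}

\begin{example} \rm
  Let $\cY=\{0,1,2\}$, let $\nu$ be uniform, and let
  $$
  f(y\gv t)=1+A(t)\cos(t-2\pi y/3),
  $$
  where $A:T\to(0,1)$ is smooth and strictly decreasing.  Up to an
  affine map, the family is the spiral $A(t)e^{\mathrm it}$, so
  Assumptions \ref{a:reg} and \ref{a:id} hold.  If $b-a>2\pi$, each half
  of the spiral turns through more than $\pi$, and its convex hull has
  the origin as an interior point.  Then Theorem \ref{thm:zero}, 2)
  applies.  If $b-a<2\pi$, then for each $t$ the secants
  $(e^{\mathrm iu}-e^{\mathrm it})/(u-t)$ are nonzero and have arguments
  in an interval of length $(b-a)/2<\pi$.  So $J_*>0$ when $A$ is close
  enough in $C^1$ to a positive constant.  For such slowly damped
  spirals, tractability ends at one full turn.  \qed
\end{example}

\section{Proofs} \label{sec:proof}
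A function defined only on an interval is extended to $\Reals$ by its
values at the endpoints.

\subsection{Proofs for Section \ref{sec:lsl}}

\begin{proof}[Proof of Theorem \ref{thm:J}]
  By compactness of $T$, a statistic oriented at $t$ is oriented at all
  nearby points, and its ratio in \eqref{eq:J} is continuous there.
  So $J$ is lower semicontinuous and attains its infimum.

  1) The $g_{t,\rho}$ with $\rho$ a probability measure form a compact
  convex set for the norm $\|\cdot\|_t$.  Let $H_*$ be its point of
  least norm.  If $H_*=0$, no statistic can be oriented at $t$.
  Otherwise $\ip{H_*,g_{t,u}}_t\ge\|H_*\|_t^2>0$ for all $u$, so $H_*$
  is oriented and $J(t)>0$.

  Assume the latter.  Secant scores have mean 0.  So for oriented $H$
  and $\rho\ge0$,
  $$
  0<\ip{H,g_{t,t}}_t\le\ip{H,g_{t,t}+g_{t,\rho}}_t
  \le(\var_tH)^{1/2}\|g_{t,t}+g_{t,\rho}\|_t.
  $$
  This gives ``$\le$'' in \eqref{eq:dual}.  Since
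  $\|g_{t,\rho}\|_t\ge\rho(T)\|H_*\|_t$, the minimum there is attained,
  say at $H^\circ=g_{t,t}+g_{t,\rho}$.  Adding a point mass to $\rho$
  shows that $\ip{H^\circ,g_{t,u}}_t\ge0$ for all $u$.  Rescaling $\rho$
  shows that $\ip{H^\circ,g_{t,\rho}}_t=0$, so
  $\ip{H^\circ,g_{t,t}}_t=\|H^\circ\|_t^2$.  Also $H^\circ\ne0$, as
  $\ip{H_*,H^\circ}_t>0$.  Thus $H^\circ+\rx H_*$ is oriented, and its
  ratio in \eqref{eq:J} tends to $\|H^\circ\|_t^2$ as
  $\rx\downarrow0$.

  2) Cover $T$ by finitely many relatively open intervals such that, on
  the $k$-th one, a single statistic $H_k$ is oriented and has ratio
  greater than $J_*/(1+\rx)$.  Let $\chi_k$ be a subordinate smooth
  partition of unity, and set
  $$
  \psi(t,y)=\sum_k\chi_k(t)\,
  \frac{\mean_tH_k-H_k(y)}{\ip{H_k,g_{t,t}}_t},\qquad
  m(t,u)=\sum_k\chi_k(t)\,
  \frac{\ip{H_k,g_{t,u}}_t}{\ip{H_k,g_{t,t}}_t}.
  $$
  The variance bound follows from convexity of the square.  The other
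  properties hold by construction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:KL}]
  By \eqref{eq:dual}, $J(t)=I(t)$ if and only if $\rho=0$ is a
  minimizer, that is, $\ip{g_{t,t},g_{t,u}}_t\ge0$ for all $u$.  On the
  other hand,
  $\partial D(u,t)/\partial t=-\mean_ug_{t,t}
  =(t-u)\ip{g_{t,t},g_{t,u}}_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lsl}]
  Let $Z_R=\sup_{\|v\|_1\le R}|\Phi(v)|$, and let $\epsilon$ be a vector
  of $N$ independent uniform signs.  Symmetrization and contraction
  \cite[Lemma 6.3, Theorem 4.12]{lt} give
  $$
  \mean Z_R\le4LR\,\mean\max_j|\epsilon\tp V_j|\le8LR\sqrt{N\ln(2p)}.
  $$
  The $i$-th summand of $\Phi(v)$ is bounded by $2L|X_i\tp v|$, and the
  squares of these bounds sum to at most $8L^2R^2N$.  The Hoeffding
  inequality for suprema \cite[Theorem 14.2]{bvdg} then gives
  $\prob\{Z_R>\mean Z_R+x\}\le\exp\{-x^2/(64L^2R^2N)\}$.  Hence
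  \begin{align} \label{eq:ball}
    \prob\big\{Z_R>CLR\sqrt{N\ln p}\big\}\le p^{-3}.
  \end{align}
  For 1), apply this to the radii $2^k/\sqrt{N\ln p}$ with
  $0\le k\le\lceil\log_2N\rceil$.  Beyond the largest radius, use
  $|\Phi|\le2LN$.

  For 2), put $r=\delta^{1/3}$ and $\omega=\delta^{2/3}$.  Let
  $\varphi_{i1}(x)=\varphi_i(\max(-r,\min(x,r)))$ and
  $\varphi_{i2}=\varphi_i-\varphi_{i1}$, and split
  $\Phi=\Phi_1+\Phi_2$ accordingly.  Each $\varphi_{i1}$ is Lipschitz
  with constant $Lr$.  By \eqref{eq:ball},
  $\sup_{\mathcal B}|\Phi_1|\le CLrR\sqrt{N\ln p}$ with probability at
  least $1-p^{-3}$.

  Next, $|\varphi_{i2}'(x)|\le L\min(1,x^2/r)$ a.e.  So if
  $v,v'\in\mathcal B$ and $\|X(v-v')\|_\infty\le\omega$, then
  \begin{align} \label{eq:net}
    |\Phi_2(v)-\Phi_2(v')|
    \le\frac{2L\omega}{r}\big(\|Xv\|_2^2+\|Xv'\|_2^2\big)
    \le4L\delta^{1/3}N\delta^2.
  \end{align}
  We build a net by Maurey's sampling argument.  Each $v\in\mathcal B$
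  is the mean of a random vector that is 0 or $\pm R$ times a coordinate
  vector.  Let $\bar v$ be the average of
  $k=\lceil8(Rd/\omega)^2\ln(4N)\rceil$ independent copies.  By the
  Hoeffding inequality, $\|X(\bar v-v)\|_\infty\le\omega/2$ with
  probability at least $1/2$.  There are at most $(2p+1)^k$ possible
  averages.  So $\mathcal B$ has a subset of at most this size that is an
  $\omega$-net for $\|X\cdot\|_\infty$.  Since
  $|\varphi_{i2}(x)|\le L|x|$, the Hoeffding inequality and a union bound
  show that, with probability at least $1-1/p$, on this net
  $$
  |\Phi_2|\le CL\delta\sqrt{Nk\ln p}
  \le CL\big(\delta^{1/3}dR\sqrt N\ln p+\delta\sqrt{N\ln p}\big).
  $$
  Together with \eqref{eq:net}, this proves 2).
\end{proof}

\subsection{Proofs for Section \ref{sec:app}}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
  For $x\in T-t_i$, take
  $\varphi_i(x)=\ell(t_i+x,Y_i)-\ell(t_i,Y_i)$ in case 1), and
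  $\varphi_i(x)=x\psi(t_i+x,Y_i)$ in case 2).  In both cases
  $\mean\varphi_i(x)\ge cx^2$.  In case 2) this is \eqref{eq:psi}.  In
  case 1) it follows from
  \begin{align} \label{eq:KL}
    D(t,u)\ge c(u-t)^2\|g_{t,u}\|_t^2\ge c'(u-t)^2.
  \end{align}
  Here the first inequality holds because the densities are bounded
  above and below, and the second by Assumption \ref{a:id} and
  compactness.

  By minimality, or by \eqref{eq:stat} with $v=\theta$,
  $$
  \sum_i\varphi_i(X_i\tp\Delta)\le
  \lambda(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1)+1.
  $$
  If $C'$ is large enough, Theorem \ref{thm:lsl}, 1) gives, with
  probability at least $1-1/p$,
  $$
  c\|X\Delta\|_2^2+\frac\lambda2\|\Delta_{S^c}\|_1
  \le\frac{3\lambda}2\|\Delta_S\|_1+C_2
  $$
  for a constant $C_2$.  If $\lambda\|\Delta_S\|_1\le2C_2$, then
  $\|X\Delta\|_2^2\le C$ and $\|\Delta\|_1\le C/\lambda$.  These imply
  \eqref{eq:rate}, since $\kappa^2\le2$.  Otherwise
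  $\|\Delta_{S^c}\|_1\le4\|\Delta_S\|_1$ and
  $c\|X\Delta\|_2^2\le2\lambda\sqrt s\,\|\Delta_S\|_2$.  As in
  \cite{brt}, let $E$ consist of $S$ and the indices of the $s$ largest
  $|\Delta_j|$ outside $S$.  Then
  $$
  \|\Delta_E\|_2\le\frac{\|X\Delta\|_2}{\kappa\sqrt N},\qquad
  \|\Delta_{E^c}\|_2\le\frac{\|\Delta_{S^c}\|_1}{\sqrt s}
  \le4\|\Delta_S\|_2,
  $$
  and \eqref{eq:rate} follows.

  A stationary point on $D'$ is found by the conditional gradient
  method.  Start from a point of least $\ell_1$ norm in $D'$.  There the
  functional \eqref{eq:lasso} is within $CN$ of its minimum on $D'$,
  since $\gamma$ is bounded.  At the current point $v$, let $v'$
  minimize $\nabla\Gamma(v)\tp v'+\lambda\|v'\|_1$ over $D'$.  We have
  $\|X(v'-v)\|_2^2\le N(b-a)^2$, and $\psi$ is Lipschitz.  So if $v$ is
  not stationary, moving to $v+h(v'-v)$ with $0<h\le1$ lowers the
  functional by at least $h-CNh^2$.  With $h=1/(2CN)$, the method stops
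  after $O(N^2)$ steps.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
  All statements are uniform over $\cD_s$.  Let $v_0$ be an estimator
  from Theorem \ref{thm:rate}, of type 2) when polynomial time is
  required and of type 1) otherwise.  Put $R=Cs\sqrt{\ln p/N}$ and
  $\delta^2=Cs\ln p/N$, with $C$ so large that w.h.p.\ $\theta$ lies in
  $$
  D_1=\big\{v\in D_0:\|v-v_0\|_1\le R/2,\
  \|X(v-v_0)\|_2\le\delta\sqrt N/2\big\}.
  $$
  Then $D_1-\theta\subset\mathcal B$.  With $d=\Lambda$, the bound in
  Theorem \ref{thm:lsl}, 2) is
  $O(\delta^{1/3}s\Lambda^3+\sqrt s\,\Lambda)$.  As $\alpha>1$, there is
  $c_1>0$ such that, for any $\varphi_i$ to which that result applies
  with a fixed $L$,
  \begin{align} \label{eq:rem}
    \sup_{v\in D_1}|\Phi(v-\theta)|\le s^{1-c_1}\quad\text{w.h.p.}
  \end{align}

  \emph{The constant $2/J_*$.}  Fix a small $\rx>0$ and take $\psi$ as
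  in \eqref{eq:psi}.  Put $\lambda_0=\sqrt{2N\ln p/J_*}$ and
  $\lambda=(1+2\rx)\lambda_0$, and let $\est$ be stationary on $D_1$.
  The variables $\xi_i=\psi(t_i,Y_i)$ are independent, bounded and
  centered, with variances at most $(1+\rx)/J_*$.  By (D1) and the
  Bernstein inequality,
  $\prob\{|V_j\tp\xi|>(1+\rx)\lambda_0\}\le p^{-1-\rx+o(1)}$.  Also,
  $\mean\|(X\tp\xi)_S\|_2^2\le CsN=o(s\lambda_0^2)$.  Therefore w.h.p.
  \begin{align} \label{eq:score}
    \|X\tp\xi\|_\infty\le(1+\rx)\lambda_0,\qquad
    \|(X\tp\xi)_S\|_2\le\rx\lambda_0\sqrt s.
  \end{align}

  Write $\Delta=\est-\theta$ and $x_i=X_i\tp\Delta$.  Applying
  \eqref{eq:rem} to $\varphi_i(x)=x[\psi(t_i+x,Y_i)-\xi_i]$ gives
  $$
  \nabla\Gamma(\est)\tp\Delta
  =\sum_im(t_i+x_i,t_i)x_i^2+\xi\tp X\Delta+o(s).
  $$
  Let $G=\{i:|x_i|\le1/\Lambda\}$.  For large $s$, we have
  $|G^c|\le\Lambda^2N\delta^2\le\Lambda^{-3}N$, and
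  $m(t_i+x_i,t_i)\ge1-\rx$ for $i\in G$.  Since $m>0$, the terms with
  $i\notin G$ can be dropped.  So \eqref{eq:stat} and \eqref{eq:score}
  yield
  \begin{align} \label{eq:basic}
    (1-\rx)\sum_{i\in G}x_i^2+\rx\lambda_0\|\Delta_{S^c}\|_1
    \le(1+3\rx)\lambda_0\sqrt s\,\|\Delta\|_2+o(s).
  \end{align}
  Suppose $\|\Delta\|_2\ge\lambda_0\sqrt s/N$.  Then the right side is
  at most $(1+4\rx)\lambda_0\sqrt s\,\|\Delta\|_2$.  It follows that
  $\|\Delta\|_1\le(5+1/\rx)\sqrt s\,\|\Delta\|_2$, so (D2) applies to
  $\Delta$ and $G$.  This gives
  $$
  \|\Delta\|_2\le\frac{1+4\rx}{(1-\rx)(1-1/\Lambda)}\cdot
  \frac{\lambda_0\sqrt s}{N},
  $$
  which is also true when $\|\Delta\|_2<\lambda_0\sqrt s/N$.  As $\rx$
  is arbitrary, $\Cpoly\le2/J_*$.

  \emph{The constant $2/I_*$.}  Now take
  $\psi(t,y)=\dot\ell(t,y)/I(t)$.  It satisfies \eqref{eq:psi} with
  $I_*$ in place of $J_*$, except that the continuous function $m$ may
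  take negative values.  Positivity was used above only to drop the
  terms with $i\notin G$.  The same proof therefore gives the constant
  $2/I_*$ for a stationary point on any closed convex set
  $D'\subset D_1$ such that w.h.p.\ $\theta\in D'$ and
  \begin{align} \label{eq:out}
    \sup_{v\in D'}\sum_i[X_i\tp(v-\theta)]^2\,
    \mathbf 1\{|X_i\tp(v-\theta)|>1/\Lambda\}=o(s).
  \end{align}
  If $\alpha>2$, then $D'=D_1$ will do, because
  $|X_i\tp(v-\theta)|\le\Lambda R\le1/\Lambda$ for large $s$.  This gives
  $\Cpoly\le2/I_*$ in part 3).

  For general $\alpha>1$ we find $D'$ by exhaustive search.  Define the
  antisymmetric function
  $$
  F(v,v')=\sum_i|X_i\tp(v-v')|\,
  \big[\ell(o_i+X_i\tp v,Y_i)-\ell(o_i+X_i\tp v',Y_i)\big],
  $$
  and let $v_1\in D_1$ minimize $\max_{v'\in D_1}F(v_1,v')$.  Apply
  \eqref{eq:rem} and \eqref{eq:KL} with
  $\varphi_i(x)=|x|\,[\ell(t_i+x,Y_i)-\ell(t_i,Y_i)]$.  W.h.p.,
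  $$
  F(v,\theta)\ge c\|X(v-\theta)\|_3^3-s^{1-c_1}
  \quad\text{for all }v\in D_1.
  $$
  In particular $\max_{v'}F(\theta,v')\le s^{1-c_1}$, and hence
  $F(v_1,\theta)\le s^{1-c_1}$.  Thus $\theta$ belongs to the convex set
  $D'=\{v\in D_1:c\|X(v-v_1)\|_3^3\le2s^{1-c_1}\}$.  On this set the sum
  in \eqref{eq:out} is at most
  $\Lambda\|X(v-\theta)\|_3^3\le C\Lambda s^{1-c_1}$.  So
  $\Call\le2/I_*$.
\end{proof}

We turn to the lower bounds.  From now on $|S|=s$, the vector $e$ has
entries $1/\sqrt s$ on $S$ and 0 elsewhere, and $\theta=\sigma e$.  Two
elementary facts will be used.  First, for $v\ne0$ and $0<c_0<1$,
expanding the square shows that
\begin{align} \label{eq:angle}
  \|v'-v\|_2^2\le(1-c_0^2)\|v\|_2^2\quad\Longrightarrow\quad
  v\tp v'\ge c_0\|v\|_2\|v'\|_2>0.
\end{align}
Second, let $K$ be a positive integer and let $E$ index the $Ks$
largest $|z_j|$ of a vector $z$.  The remaining $|z_j|$ are at most
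$\|z_E\|_2/\sqrt{Ks}$, so
\begin{align} \label{eq:top}
  z\tp e\le\|z_E\|_2\big(\sqrt{|E\cap S|/s}+K^{-1/2}\big).
\end{align}
We also need three lemmas, whose proofs are in Section
\ref{sec:lemmas}.

\begin{lemma} \label{lem:design}
  Let $X=we\tp+\Xi$, where $\Xi$ is a standard Gaussian matrix
  independent of $(w,S)$, and $\|w\|_\infty\le s^{1/2-c}$ for some
  $c>0$.  Fix $K$.  Then w.h.p.\ $X$ satisfies (D1) and (D2), and
  $\|Xv\|_2\le5\|Xe\|_2\|v\|_2$ for all $v$ with at most $Ks$ nonzero
  coordinates.
\end{lemma}

Let $(U,Y)$ be a random element of $T\times\cY$ and let $\sigma>0$, both
depending on $s$.  Call $(U,Y)$ \emph{$\sigma$-admissible} if the law of
$(U+\sigma\zeta,Y)$ is within $o(1/N)$ in total variation of the law of
a pair $(\tilde U,\tilde Y)$ such that $\tilde U\in T$ and $\tilde Y$
has density $f(y\gv\tilde U)$ given $\tilde U$.  Mixtures of a fixed
finite number of such pairs are again $\sigma$-admissible.

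\begin{lemma} \label{lem:deconv}
  Fix $x\in(a,b)$ and $0<\vartheta\le1$, and let $\sigma\le s^{-c}$ for
  some $c>0$.  Let $W$ have the law $N(0,\vartheta^2\sigma^2)$
  conditioned on $|W|\le\Lambda\sigma$.  For large $s$ there is a
  conditional density of $Y$ given $W$ of the form
  \begin{align} \label{eq:deconv}
    R_x(y\gv W)=f(y\gv x)+(1+\vartheta^{-2})W\dot f(y\gv x)
    +O(\Lambda^2\sigma^2),
  \end{align}
  uniformly in $y$ and $W$, such that $(x+W,Y)$ is $\sigma$-admissible.
\end{lemma}

\begin{lemma} \label{lem:reduce}
  Let Assumption \ref{a:pc} hold, $1<\alpha<2$ and $0<\tau<2$.  There is
  $\beta_0$, depending only on $\tau$, such that the following holds for
  $\beta\ge\beta_0$.  Let $(U,Y)$ be $\sigma$-admissible and put
  $\eta(Y)=\mean[U\gv Y]-\mean U$.  Suppose that, for independent copies
  $Y_i$ of $Y$ and a fixed $\rx>0$,
  \begin{gather}
    \sum_{i\le N}\eta(Y_i)^2\le\tau\sigma^2s\ln p\quad\text{w.h.p.},
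    \label{eq:first}\\
    1+\sqrt N\,\mathop{\rm ess\,sup}\var(U\gv Y)\le\sigma^2s^{1-\rx}
    \quad\text{for large }s.
    \label{eq:second}
  \end{gather}
  Then there is a random instance of \eqref{eq:model}, lying in $\cD_s$
  w.h.p., such that $\|\theta\|_2=\sigma$, the entries of $X\theta$ are
  independent copies of $\tilde U-\mean U$, and for no polynomial time
  estimator and no $c_0\in(0,1)$ does either of the events
  \begin{align} \label{eq:weak}
    \|\est-\theta\|_2^2\le(1-c_0^2)\|\theta\|_2^2,\qquad
    \|X(\est-\theta)\|_2^2\le(1-c_0^2)\|X\theta\|_2^2
  \end{align}
  hold w.h.p.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
  \emph{Parts 1) and 3).}  Given $C_0<2/I_*$, choose $t\in(a,b)$ and
  $C_1$ with $C_0<C_1<2/I(t)$.  Put $o_i=t$ and
  $\sigma^2=C_1s\ln p/N$.  Divide the coordinates into $s$ groups of
  size $p/s$, and let $S$ contain one uniform index from each group.
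  Let $X$ be an independent standard Gaussian matrix.  By Lemma
  \ref{lem:design} with $w=0$, and since $\max_i|t_i-t|\to0$ in
  probability, the instance is in $\cD_s$ w.h.p.  Suppose $\est$
  satisfies \eqref{eq:const}.  By \eqref{eq:angle} and \eqref{eq:top},
  there are $K$ and $c>0$ such that the set $E$ indexing the $Ks$ largest
  $|\est_j|$ has $|E\cap S|\ge cs$ w.h.p.

  Fix a group and condition on the indices chosen in the other groups.
  Let $t_i'$ be $t_i$ without the contribution of this group.  Put
  $h=\sigma/\sqrt s$ and $\bar f(y\gv u)=\mean f(y\gv u+h\zeta)$.  Let
  $\bar\mean$ refer to the model in which $Y_i\sim\bar f(y\gv t_i')$
  given $X$.  Relative to it, the model with active index $j$ in the
  group has likelihood ratio
  $$
  L_j=\prod_{i\le N}\frac{f(Y_i\gv t_i'+hX_{ij})}{\bar f(Y_i\gv t_i')}.
  $$
  Under $\bar\mean$ the factors are i.i.d.\ with mean 1, are bounded
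  above and below, and equal $1+O(h+h|X_{ij}|)$.  Since $t_i'\to t$ in
  probability, their variance is $h^2(I(t)+o(1))$.  As
  $Nh^2=C_1\ln p$, a Taylor expansion gives, for fixed $q>1$,
  $$
  \bar\mean L_j^q=p^{\,q(q-1)C_1I(t)/2+o(1)}.
  $$
  By the H\"older inequality, the probability that $E$ contains the active
  index of the group is
  $$
  \frac sp\,\bar\mean\sum_{j\in E\cap\text{group}}L_j
  \le\Big(\frac{Ks^2}{p}\Big)^{1-1/q}p^{\,(q-1)C_1I(t)/2+o(1)}.
  $$
  This tends to 0 if $(1-2/\beta)/q>C_1I(t)/2$, which holds for $q$ near
  1 and all large $\beta$.  Then $\mean|E\cap S|=o(s)$, a contradiction.
  Hence $\Cpoly\ge\Call\ge C_0$ for all large $\beta$.

  \emph{Part 2).}  We prove the following claim.  Let $t\in T$,
  $\rho\ge0$ and $C_1>0$ satisfy
  \begin{align} \label{eq:claim}
    C_1\|g_{t,t}+g_{t,\rho}\|_t^2<2.
  \end{align}
  Then for all large $\beta$, no polynomial time estimator satisfies
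  \eqref{eq:const} with $C_0<C_1$.  Nor does any satisfy
  $\|X(\est-\theta)\|_2^2\le C_0s\ln p$ w.h.p.\ uniformly over $\cD_s$
  with $C_0<C_1(1+\rho(T))$.  By \eqref{eq:dual}, the first assertion
  gives $\liminf_\beta\Cpoly\ge2/J_*$, as required.

  By continuity we may assume, keeping $\rho(T)$ fixed, that
  $t\in(a,b)$ and that $\rho$ has finite support in
  $(a,b)\setminus\{t\}$.  Write $\rho_u$ for its masses.  Choose
  $\vartheta\in(0,1]$ and $\tau$ such that
  $$
  C_1\|H\|_t^2<\tau<2,\quad\text{where }
  H=(1+\vartheta^2)g_{t,t}+g_{t,\rho}.
  $$
  These choices do not depend on $\beta$.  Put
  $\sigma^2=C_1s\ln p/N$.  Draw a point $x$ that equals $u$ with
  probability $\sigma^2\rho_u/(u-t)^2$, for each $u$ in the support of
  $\rho$, and equals $t$ otherwise.  Given $x$, draw $(W,Y)$ as in Lemma
  \ref{lem:deconv}, and let $U=x+W$.  Then $(U,Y)$ is
  $\sigma$-admissible.

  The density of $Y$ is $f_Y(y)=f(y\gv t)+o(1)$, uniformly in $y$.  We
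  have $\mean W=0$ and $\mean W^2=(\vartheta^2+o(1))\sigma^2$.  So
  \eqref{eq:deconv} gives, uniformly in $y$,
  $$
  f_Y(y)\,\mean[U-t\gv Y=y]=\sigma^2\Big[(1+\vartheta^2)\dot f(y\gv t)
  +\sum_u\frac{\rho_uf(y\gv u)}{u-t}+o(1)\Big].
  $$
  Also $\mean U-t=\sigma^2\sum_u\rho_u/(u-t)$.  Dividing the display by
  $f_Y(y)$ and subtracting, we obtain
  \begin{align} \label{eq:eta}
    \eta(y)=\sigma^2[H(y)+o(1)].
  \end{align}
  By the law of large numbers, $\sum_i\eta(Y_i)^2/(N\sigma^4)$ tends to
  $\|H\|_t^2$ in probability.  Since $N\sigma^2=C_1s\ln p$, condition
  \eqref{eq:first} holds.  The densities $R_x$ are bounded above and
  below, so $\var(U\gv Y)\le C\,\mean(U-t)^2\le C\sigma^2$.  Hence
  \eqref{eq:second} holds for any $\rx<1-\alpha/2$.

  Lemma \ref{lem:reduce} now applies.  Its instance has
  $N\|\theta\|_2^2=C_1s\ln p$, which proves the first assertion.  For the
  second, $(U+\sigma\zeta-\mean U)^2$ has mean
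  $\sigma^2(1+\vartheta^2+\rho(T)+o(1))$ and variance $O(\sigma^2)$,
  while $N\sigma^2\to\infty$.  By the Chebyshev inequality and
  admissibility, $\|X\theta\|_2^2\ge C_1(1+\rho(T))s\ln p$ w.h.p.  The
  claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
  1) By Theorem \ref{thm:J}, there are $t$ and a probability measure
  $\rho_0$ with $g_{t,\rho_0}=0$.  For every $M>0$, condition
  \eqref{eq:claim} holds with $\rho=M\rho_0$ and $C_1=1/I(t)$.  The claim
  proved above did not use $J_*>0$.  Apply it with $M$ so large that
  $C_1(1+M)>C_0$.

  2) The convex cones generated by the two sets of densities have a
  common interior point in $\Reals^{\cY}$.  So their difference is all of
  $\Reals^{\cY}$.  It follows that there is a finite set of points
  $x\in(a,b)\setminus\{t\}$ such that 0 is interior to the convex hull of
  the vectors $(x-t)f(\cdot\gv x)$.  Take $\vartheta=1$ and
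  $\sigma=s^{-\rx}$ with $0<3\rx<1-\alpha/2$.  By \eqref{eq:deconv},
  $$
  \mean[(x-t+W)R_x(\cdot\gv W)]\to(x-t)f(\cdot\gv x).
  $$
  So for large $s$, some convex combination of the vectors on the left is
  0.  Draw $x$ with these weights, and define $(U,Y)$ as before.  Then
  $\mean U=t$ and $\eta\equiv0$.  Thus \eqref{eq:first} holds with
  $\tau=1$, and \eqref{eq:second} holds by the choice of $\rx$.  Since
  $|x-t|$ is bounded below, $\|X\theta\|_2^2\ge2cN$ w.h.p.\ for some
  $c>0$.  Now apply Lemma \ref{lem:reduce}.
\end{proof}

\subsection{Proof of Lemmas} \label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:design}]
  The entries of $we\tp$ are at most $s^{-c}$ in absolute value.
  W.h.p., all entries of $\Xi$ are at most $\Lambda/2$ in absolute value
  and all its columns have norm at most $\sqrt N+\Lambda$.  This gives
  (D1).

  Let $\mathcal V$ be the set of unit vectors with
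  $\|v\|_1\le\Lambda\sqrt s$.  Its Gaussian width $\omega$ is at most
  $\Lambda\sqrt{2s\ln(2p)}=o(\sqrt N/\Lambda)$.  By Gordon's inequalities
  \cite{gordon} and Gaussian concentration, a standard Gaussian
  $d\times p$ matrix $\Xi'$ satisfies
  \begin{align} \label{eq:gordon}
    \sqrt{d-1}-\omega-x\le\|\Xi'v\|_2\le\sqrt d+\omega+x
    \quad\text{for all }v\in\mathcal V,
  \end{align}
  with probability at least $1-2e^{-x^2/2}$.

  Condition on $(w,S)$ and fix $G$ as in (D2).  Restrict $Xv$ to $G$, and
  project it on a hyperplane of $\Reals^G$ orthogonal to $w_G$.  The
  result is $\Xi'v$, where $\Xi'$ is standard Gaussian with $|G|-1$ rows.
  Take $x=\sqrt N/(4\Lambda)$.  The number of sets $G$ is at most
  $\exp\{N\Lambda^{-3}(1+3\ln\Lambda)\}=e^{o(x^2)}$.  So w.h.p.\ all these
  projections have norm at least $(1-1/(2\Lambda))\sqrt N$ on
  $\mathcal V$.  This gives (D2).

  Finally, let $v$ be a unit vector with at most $Ks$ nonzero
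  coordinates, and put $v'=v-(e\tp v)e$.  Then $Xv=(e\tp v)Xe+\Xi v'$,
  where $\|v'\|_2\le1$ and $v'$ has at most $(K+1)s$ nonzero coordinates.
  By \eqref{eq:gordon}, w.h.p.\ $\|\Xi v'\|_2\le2\sqrt N$ for all such
  $v'$.  By (D2), $\|Xe\|_2\ge\sqrt N/2$.  The last assertion follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:deconv}]
  We undo a Gaussian convolution by adding imaginary noise, a device
  known from measurement error models \cite{stefanski}.  Put
  $h=1+\vartheta^{-2}$.  Let $W_0\sim N(0,\vartheta^2\sigma^2)$ and
  $Z=W_0+\sigma\zeta$.  A covariance computation shows that
  $hW_0=Z+\sqrt h\,\sigma\zeta_1$, with $\zeta_1$ standard normal and
  independent of $Z$.  Let $Q(z,y)$ be the Taylor polynomial of
  $f(y\gv x+z)$ in $z$, of a fixed degree $M\ge1$ such that
  $(\Lambda\sigma)^{M+1}=o(1/N)$.  With $\zeta_2$ another independent
  standard normal variable, define
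  $$
  R_x(y\gv w)=\mean\,Q\big(hw+\mathrm i\sqrt h\,\sigma\zeta_2,\,y\big).
  $$
  This is a real polynomial in $w$ with bounded coefficients.  Its
  $\nu$-integral is 1, because the derivatives of $f$ in $t$ integrate
  to 0.  For $|w|\le\Lambda\sigma$ it satisfies \eqref{eq:deconv}, and so
  it is a positive density for large $s$.

  Since $\mean(\zeta_1+\mathrm i\zeta_2)^j=0$ for all $j\ge1$,
  $$
  \mean[R_x(y\gv W_0)\gv Z]=Q(Z,y).
  $$
  Thus, if $W_0$ were used in place of $W$, the pair $(Z,Y)$ would have
  the signed law $Q(z,y)\,\prob\{Z\in\dd z\}\,\nu(\dd y)$.  By Gaussian
  tail bounds, conditioning $W_0$ on $|W_0|\le\Lambda\sigma$ changes this
  by $O(e^{-c\Lambda^2})$ in total variation.  The same is true if we
  instead condition $Z$ on $|Z|\le\Lambda\sigma$.  On that range
  $x+z\in T$ and $|Q(z,y)-f(y\gv x+z)|=o(1/N)$.  So we may take
  $\tilde U$ to be $x+Z$ conditioned on $|Z|\le\Lambda\sigma$.
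\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
  Put $n=s^3$, and divide the $p$ coordinates into $n$ groups of size
  $p/n$.  Choose $s$ groups uniformly, and let $S$ contain one uniform
  index from each of them.  Let $(U_i,Y_i)$ be independent copies of
  $(U,Y)$, and set
  \begin{align} \label{eq:target}
    X=we\tp+\Xi,\qquad w_i=(U_i-\mean U)/\sigma,\qquad o_i=\mean U,
  \end{align}
  where $\Xi$ is an independent standard Gaussian matrix with rows
  $\Xi_i\tp$.  Then $t_i=U_i+\sigma e\tp\Xi_i$, and
  $$
  X_i=\frac{t_i-o_i}{\sigma}\,e+\big(\Xi_i-(e\tp\Xi_i)e\big).
  $$
  Given $S$, the last term is independent of $(t_i,Y_i)$.  Replace the
  pairs $(t_i,Y_i)$ by independent copies of $(\tilde U,\tilde Y)$.  This
  changes the law of $(X,Y,S)$ by $o(1)$ in total variation, and
  afterwards \eqref{eq:model} holds exactly given $(X,S)$.  This is the
  required instance.  By \eqref{eq:second},
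  $\|w\|_\infty\le Cs^{(1-\rx)/2}$.  So Lemma \ref{lem:design} applies to
  \eqref{eq:target}, and the instance is in $\cD_s$ w.h.p.

  Suppose a polynomial time estimator satisfies one of the inequalities
  \eqref{eq:weak} w.h.p.  Let $B$ be as in Assumption \ref{a:pc}, with
  $$
  k=\lceil\Lambda\sqrt N\rceil,\qquad r=\lceil\sqrt N/\Lambda\rceil,
  \qquad n=s^3.
  $$
  Steps 1--3 turn $B$ into data that, under $H_1$, are within $o(1)$ in
  total variation of \eqref{eq:target}, jointly with $S$.  Step 4 turns
  the estimator into a test.

  \emph{Step 1: Gaussian entries.}  Put $\mu=1/(4\Lambda)$.  Let $\phi$
  be the standard normal density, and let $\phi_+$ be the density of
  $N(\mu,1)$ conditioned on being within $\Lambda$ of its mean.  Then
  $\phi_+\le(e^{1/4}+o(1))\phi\le2\phi$, so $\phi_-=2\phi-\phi_+$ is a
  density.  Replace each entry $\pm1$ of $B$ by an independent draw from
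  $\phi_\pm$.  The unplanted entries become exactly $N(0,1)$.  At a cost
  of at most $rs\,\prob\{|\zeta|>\Lambda\}=o(1)$ in total variation, we may
  take the planted ones to be $N(\mu,1)$.  Write $G_1,\ldots,G_r$ for the
  resulting $k\times n$ blocks.

  \emph{Step 2: the hidden factor.}  Independently for each of the $rk$
  rows $i$, draw $Y_i$ from the law of $Y$.  Then draw
  $U_{i1},\ldots,U_{ik}$ independently from the law of $U$ given $Y=Y_i$.
  Let $M_h$ be the $k\times k$ matrix with entries
  $U_{il}-\mean[U\gv Y=Y_i]$, where $i$ runs over block $h$.  Given the
  responses, these entries are independent, centered and bounded, with
  variances at most $\bar v=\mathop{\rm ess\,sup}\var(U\gv Y)$.  Put
  $\varrho=\mu\sigma\sqrt s$.  The matrix Bernstein inequality
  \cite[Theorem 1.6]{tropp} gives
  $$
  \prob\big\{\max_h\|M_h\|_{\rm op}>\varrho\big\}
  \le2rk\exp\Big\{-\frac{\varrho^2}{2k\bar v+C\varrho}\Big\}.
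  $$
  This tends to 0, since \eqref{eq:second} implies
  $\varrho^2\ge cs^{\rx}\Lambda^{-3}k\bar v$ and
  $\varrho\ge cs^{\rx/2}/\Lambda$.  On the exceptional event, output
  arbitrary data.  Otherwise form
  $$
  Z_h=\varrho^{-1}M_hG_h+
  \big({\rm Id}-\varrho^{-2}M_hM_h\tp\big)^{1/2}G_h',
  $$
  with fresh standard Gaussian matrices $G_h'$.  Stack these blocks, and
  keep the first $N$ rows together with their responses.  Call the
  resulting matrix $Z$.

  Under $H_1$, let $l_h$ be the position of the planted row in block $h$.
  Put $U_i=U_{il_h}$ for $i$ in that block.  The pairs $(U_i,Y_i)$ are
  independent copies of $(U,Y)$.  Given the planted positions and all
  the $U_{il}$ and $Y_i$, the entries of $Z$ are independent normal
  variables with variance 1.  Their means are
  $$
  \frac{U_i-\mean U-\eta(Y_i)}{\sigma\sqrt s}
  $$
  in the planted columns, and 0 in the other columns.

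  \emph{Step 3: the first order signal.}  Let $A\in\Reals^N$ have entries
  $\eta(Y_i)/(\sigma\sqrt s)$.  By \eqref{eq:first},
  $\|A\|_2^2\le\tau\ln p$ w.h.p.  Add $A$ to \emph{every} column of $Z$.
  Put the $j$-th column at a uniform position in the $j$-th group, and
  fill all other positions with fresh standard Gaussian columns.  Call
  the result $X$, and let $S$ be the set of positions of the planted
  columns.  These columns are now as in \eqref{eq:target}.  The only
  discrepancy is that each of the other $n-s$ groups contains one column
  with mean $A$, at a uniform position.

  Keep the conditioning of Step 2 and consider one such group.  Relative
  to $p/n$ standard Gaussian columns, its likelihood ratio is the average
  $\bar L$ of $p/n$ independent copies of
  $L=\exp(\|A\|_2\zeta-\|A\|_2^2/2)$.  Fix $q\in(1,2]$ with
  $1/q>\tau/2$.  For independent centered variables, the von
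  Bahr--Esseen inequality \cite{vbe} bounds the $q$-th absolute moment of
  the sum by twice the sum of the $q$-th absolute moments.  Since
  $\mean L^q=\exp\{q(q-1)\|A\|_2^2/2\}$, it gives
  $$
  \mean|\bar L-1|\le C(n/p)^{1-1/q}\,p^{(q-1)\tau/2}.
  $$
  The groups are conditionally independent.  So their total contribution
  to the variation distance is at most
  $$
  Cs^{\,3-(q-1)[(\beta-3)/q-\beta\tau/2]}.
  $$
  This tends to 0 once $\beta$ exceeds a bound depending only on $\tau$.

  \emph{Step 4: the test.}  Run the estimator on $(X,o,Y)$.  Let $z=\est$
  if it is the first inequality in \eqref{eq:weak} that holds w.h.p., and
  let $z=X\tp X\est$ otherwise.  Fix an integer $K\ge(10/c_0)^2$, and let
  $E$ index the $Ks$ largest $|z_j|$.  Under $H_1$, w.h.p.
  $$
  z\tp e\ge(c_0/5)\|z_E\|_2>0.
  $$
  In the first case this is immediate from \eqref{eq:angle}.  In the
  second, \eqref{eq:angle} gives $z\tp e\ge c_0\|X\est\|_2\|Xe\|_2>0$,
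  while Lemma \ref{lem:design} gives
  $\|z_E\|_2\le5\|X\est\|_2\|Xe\|_2$.  By \eqref{eq:top}, we conclude that
  $|E\cap S|\ge c_2s$ w.h.p., where $c_2=(c_0/10)^2$.

  Let $E'$ be the set of columns of $B$ that Step 3 placed at positions
  in $E$.  Compute
  $$
  \Sigma=\sum_{h\le r}\ \max_{i\in\text{block }h}\ \sum_{j\in E'}B_{ij}.
  $$
  There are at most $k^r(n+1)^{Ks}=\exp\{O((r+s)\Lambda)\}$ ways to choose
  one row from each block and at most $Ks$ unplanted columns.  For each
  choice, the sum of the selected entries exceeds $rs/\Lambda$ in absolute
  value with probability at most $2\exp\{-rs/(2K\Lambda^2)\}$.  Both $r$
  and $s$ grow polynomially, so w.h.p.\ no choice does so.  Hence w.h.p.\
  $\Sigma\le rs/\Lambda$ under $H_0$.  Under $H_1$, selecting the planted
  rows shows that w.h.p.\ $\Sigma\ge c_2rs-rs/\Lambda$.  The test that
  rejects $H_0$ when $\Sigma>c_2rs/2$ runs in polynomial time, and both
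  its error probabilities tend to 0.  This contradicts Assumption
  \ref{a:pc}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{vbe} B.~von Bahr and C.-G. Esseen.  Inequalities for the $r$th
absolute moment of a sum of random variables, $1\le r\le2$.
\emph{Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem{brt} P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov.  Simultaneous
analysis of Lasso and Dantzig selector.  \emph{Ann. Statist.},
37:1705--1732, 2009.

\bibitem{bb} M.~Brennan and G.~Bresler.  Reducibility and
statistical-computational gaps from secret leakage.  In \emph{COLT},
2020.  arXiv:2005.08099.

\bibitem{bvdg} P.~B\"uhlmann and S.~van de Geer.  \emph{Statistics for
High-Dimensional Data}.  Springer, 2011.

\bibitem{chen} S.~Chen, B.~Wu, M.~Lu, Z.~Yang, and T.~Wang.  Can neural
networks achieve optimal computational-statistical tradeoff?  An
analysis on single-index model.  arXiv:2606.15219.

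\bibitem{chi} Z.~Chi.  A local stochastic Lipschitz condition with
application to Lasso for high dimensional generalized linear models.
arXiv:1009.1052, 2010.

\bibitem{damian} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna.
Computational-statistical gaps in Gaussian single-index models.  In
\emph{COLT}, 2024.

\bibitem{dgklp} I.~Diakonikolas, C.~Gao, D.~M. Kane, J.~Lafferty, and
A.~Pensia.  Information-computation tradeoffs for noiseless linear
regression with oblivious contamination.  arXiv:2510.10665, 2025.

\bibitem{evdg} A.~Elsener and S.~van de Geer.  Sharp oracle
inequalities for stationary points of nonconvex penalized M-estimators.
\emph{IEEE Trans. Inform. Theory}, 65:1452--1472, 2019.

\bibitem{feng} O.~Y. Feng, Y.-C. Kao, M.~Xu, and R.~J. Samworth.
Optimal convex M-estimation via score matching.  arXiv:2403.16688,
2024.

\bibitem{vdg} S.~van de Geer.  High-dimensional generalized linear
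models and the Lasso.  \emph{Ann. Statist.}, 36:614--645, 2008.

\bibitem{gordon} Y.~Gordon.  On Milman's inequality and random subspaces
which escape through a mesh in $\Reals^n$.  In \emph{Lecture Notes in
Math.} 1317, pages 84--106.  Springer, 1988.

\bibitem{kiefer} J.~Kiefer.  On minimum variance estimators.
\emph{Ann. Math. Statist.}, 23:627--629, 1952.

\bibitem{lt} M.~Ledoux and M.~Talagrand.  \emph{Probability in Banach
Spaces}.  Springer, 1991.

\bibitem{lw} P.-L. Loh and M.~J. Wainwright.  Regularized M-estimators
with nonconvexity: statistical and algorithmic theory for local optima.
\emph{J. Mach. Learn. Res.}, 16:559--616, 2015.

\bibitem{mawu} Z.~Ma and Y.~Wu.  Computational barriers in minimax
submatrix detection.  \emph{Ann. Statist.}, 43:1089--1116, 2015.

\bibitem{mbm} S.~Mei, Y.~Bai, and A.~Montanari.  The landscape of
empirical risk for nonconvex losses.  \emph{Ann. Statist.},
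46:2747--2774, 2018.

\bibitem{sst} N.~Srebro, K.~Sridharan, and A.~Tewari.  Smoothness, low
noise and fast rates.  In \emph{NIPS}, 2010.

\bibitem{stadler} N.~St\"adler, P.~B\"uhlmann, and S.~van de Geer.
$\ell_1$-penalization for mixture regression models.  \emph{TEST},
19:209--256, 2010.

\bibitem{stefanski} L.~A. Stefanski.  Unbiased estimation of a nonlinear
function of a normal mean with application to measurement error models.
\emph{Comm. Statist. Theory Methods}, 18:4335--4358, 1989.

\bibitem{su} W.~Su and E.~Cand\`es.  SLOPE is adaptive to unknown
sparsity and asymptotically minimax.  \emph{Ann. Statist.},
44:1038--1068, 2016.

\bibitem{tropp} J.~A. Tropp.  User-friendly tail bounds for sums of
random matrices.  \emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{zwj} Y.~Zhang, M.~J. Wainwright, and M.~I. Jordan.  Lower bounds
on the performance of polynomial-time algorithms for sparse linear
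regression.  In \emph{COLT}, 2014.

\end{thebibliography}

\end{document}
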